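# A Nearly Sharp Lower Bound on the Plateau of the Barrier Primal Dual Hybrid Gradient Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Cipolla and Vuong introduced Barrier PDHG (BPDHG) to shorten the plateau that the Primal Dual Hybrid Gradient method (PDHG) shows on nearly degenerate linear programs. We study how large this gain can be for strictly feasible problems, fixed step sizes and inner tolerances of at most a constant times the barrier parameter. Let $\Gamma$ be the quadratic growth constant that governs the longest plateau of restarted PDHG. If the initial barrier parameter is not too small, then from *every* starting point BPDHG has a plateau of length $\Omega(\theta\Gamma/(\nu^2\beta^2))$, with or without restarts. Here $\theta$ is the barrier reduction factor, $\nu$ is the number $n$ of variables plus a tolerance term, and $\beta$ is bounded in terms of the constraint matrix and the step sizes. We then construct problems on which BPDHG, with an accurately solved first subproblem, beats the worst case of every restart scheme for PDHG with the same step sizes by a factor $\Omega(n^2\beta^2/\log^2(n\beta))$. Both exponents are therefore optimal. We also show that the barrier improves the error bound constant by a factor of at most $O(n)$ when $\Gamma$ is large, and that this order is attained.

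## 1 Introduction

First order methods are now a standard tool for very large linear programming (LP) problems
$$
\min_{x\in\mathbb R^n}\ c^\top x\quad\text{s.t.}\quad Ax=b,\ x\ge0, \tag{1}
$$
with $A\in\mathbb R^{m\times n}$. Among them, PDHG [1] is the basis of the solver PDLP [2]. Its progress often stalls before the active set is found. Lu and Yang [3] traced this plateau to near degeneracy, that is, to basic variables or reduced costs that are small but not zero.

Zhou, Cipolla and Vuong [4] proposed to apply PDHG instead to the problems
$$
\min_x\ f_\mu(x):=c^\top x-\mu\sum_{i=1}^n\log x_i\quad\text{s.t.}\quad Ax=b, \tag{2}
$$
for $\mu=\mu^j=\theta^j\mu^0$, $j=0,1,\dots$, with $\theta\in(0,1)$. They analyze the convergence of this method and report shorter plateaus on a number of instances. They also put forward the hypothesis that the barrier gains most when the LP has weak sharpness, because (2) obeys a different error bound from (1) [4, Section 4.4]. We ask how large such a gain can be.

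For first order path following, upper bounds in terms of the target accuracy appear in [4] and, for the ADMM-based method ABIP, in [5]. Pereira and Goulart [6] study local rates of barrier splitting at a fixed $\mu$. For restarted PDHG without a barrier, upper bounds are known in terms of sharpness [7, 8], sublevel sets [9] and the optimal basis [10]. The lower bound in [7] uses specially constructed instances, and the slow regions of Kang and Yang [11] give lower bounds for starting points inside those regions. These results leave open whether an interior trajectory can avoid the slow regions of a given problem.

The closest result in spirit is that of Allamigeon, Dadush, Loho, Natura and Végh [12]. They bound the iteration count of path following methods from below, instance by instance, by counting line segments near the central path. We borrow from [12, 13] the idea that a central point dominates every coordinate over a sublevel set, up to a factor $O(n)$. The plateau itself has a different cause: in our examples it is arbitrarily long although the primal central path is a single segment. To our knowledge, no lower bound for BPDHG that holds on each instance and from each starting point was known.

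### 1.1 Contribution

Throughout, $A$ has full row rank, (1) and its dual are strictly feasible, and the step sizes $\tau,\sigma$ are fixed. The constants $\Gamma_R$, $\beta$ and $\nu$ are defined in Section 2. Up to an additive term depending on $(A,\tau,\sigma)$, restarted PDHG needs $\Theta(\Gamma_R)$ iterations in the worst case to halve a distance of at most $R$ to the solution set.

1. We prove a plateau bound for every starting point (Theorem 1). It requires inner tolerances of at most $C\mu$, which covers the theoretical and the practical BPDHG rule of [4]. Suppose that a variable which vanishes at all optimal solutions takes the value $t$ at a feasible point with duality gap $G\le\nu\mu^0$, within distance $R$ of the solution set. Then BPDHG has a plateau of $\lfloor\theta t^2/(144\tau\nu^2G)\rfloor$ iterations. If $\Gamma_R\ge2R^2/(\nu\mu^0)$, it has one of $\lfloor\theta\Gamma_R/(288\nu^2\beta^2)\rfloor$ iterations (Corollary 1).

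2. We show that some barrier subproblem has an error bound constant of at least $\Gamma_R/(10n)$ (Theorem 2). The factor $n$ is optimal (Proposition 2).

3. We construct problems on which the plateau bound is attained up to a factor $\log^2(n\beta)$ (Theorem 3). The method that attains it solves the first subproblem accurately and turns the barrier off near the solution. Both choices are allowed in Theorem 1.

Section 2 fixes the notation. Section 3 proves the lower bounds, and Section 4 gives the matching examples.

## 2 Preliminaries

Let $\tau\sigma\|A\|^2<1$, write $z=(x,y)$, and put
$$
Q=\begin{bmatrix}\tau^{-1}I&A^\top\\ A&\sigma^{-1}I\end{bmatrix}\succ0,\qquad v(z)=x+\tau(A^\top y-c).
$$
Since $\|z\|_Q^2=\tau^{-1}\|x+\tau A^\top y\|^2+\sigma^{-1}\|y\|^2-\tau\|A^\top y\|^2$, we have
$$
\|v(z)-v(z')\|\le\sqrt\tau\,\|z-z'\|_Q. \tag{3}
$$
For $\mu\ge0$, one iteration $z^+=T_\mu z$ is given, with $v=v(z)$ and coordinatewise operations, by
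$$
x^+=\tfrac12\Big(v+\sqrt{v^2+4\tau\mu}\Big),\qquad y^+=y-\sigma\big(A(2x^+-x)-b\big).
$$
Thus $T_0$ is PDHG. With $s^+=(x^+-v)/\tau$, the iteration is equivalent to
$$
Q(z-z^+)=\begin{bmatrix}c-A^\top y^+-s^+\\ Ax^+-b\end{bmatrix},\qquad x^+,s^+\ge0,\qquad x_i^+s_i^+=\mu\ \text{ for all }i. \tag{4}
$$
For $\mu>0$, the vector in (4) is $F_\mu(z^+)$, where $F_\mu(z)=(\nabla f_\mu(x)-A^\top y,\ Ax-b)$. The only fixed point of $T_\mu$ is then the central path point $z_\mu$.

The fixed points of $T_0$ form the compact set $Z^*$ of primal dual solutions of (1). We write $\operatorname{dist}(z)$ for the $Q$-distance from $z$ to $Z^*$, and $\Delta$ for the $Q$-diameter of $Z^*$.

A point $\tilde z$ is *feasible* if $A\tilde x=b$, $\tilde x\ge0$ and $\tilde s:=c-A^\top\tilde y\ge0$. Its duality gap is $\operatorname{gap}(\tilde z)=c^\top\tilde x-b^\top\tilde y=\tilde x^\top\tilde s$. Let $(B,N)$ be the optimal partition, so that $x_N=0$ and $s_B=0$ on $Z^*$. We measure how far $\tilde z$ violates these equations by
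$$
\omega(\tilde z)=\tau^{-1/2}\|\tilde x_N\|_1+\tau^{1/2}\|\tilde s_B\|_1 .
$$
Any two feasible points satisfy
$$
\|z-z'\|_Q^2=\tau^{-1}\|x-x'\|^2+\sigma^{-1}\|y-y'\|^2\ge\tau^{-1}\|x-x'\|^2+\tau\|s-s'\|^2, \tag{5}
$$
and hence $\omega(\tilde z)\le\sqrt n\operatorname{dist}(\tilde z)$.

**Definition 1 (Condition measures).** With suprema taken over feasible $\tilde z\notin Z^*$, let
$$
\beta=\sup\frac{\operatorname{dist}(\tilde z)}{\omega(\tilde z)},\qquad
\Gamma_R=\sup_{\operatorname{dist}(\tilde z)\le R}\frac{\operatorname{dist}(\tilde z)^2}{\operatorname{gap}(\tilde z)}.
$$

By Hoffman's theorem [14], the distance to a nonempty polyhedron is at most the constraint violation times a constant that depends only on the coefficient matrix. So both measures are finite. Moreover, $Z^*$ is the set of feasible points with $x_N=0$ and $A_B^\top y=c_B$. Hence $\beta$ is bounded in terms of $(A,\tau,\sigma)$, uniformly in $b$ and $c$. In contrast, a small reduced cost can make $\Gamma_R$ arbitrarily large for a fixed $A$.

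**Definition 2 (BPDHG with tolerance constant $C$).** Stage $j$ iterates $T_{\mu^j}$, starting from the output of the previous stage, and returns a point $u^j$ with
$$
\|u^j-T_{\mu^j}u^j\|_Q\le C\mu^j. \tag{6}
$$
Given $R>0$, we set $\nu=n+C(2R+\Delta)$.

The theoretical rule of [4] stops at the first $k$ with $\|z^k-z^{k+1}\|_Q\le\delta^j=\widehat C(\mu^j)^{1+\xi}$ and returns $z^{k+1}$. As $T_\mu$ is nonexpansive, it gives (6) with $C=\widehat C(\mu^0)^\xi$. The practical rule implies $\|F_{\mu^j}(u^j)\|\le\widetilde C(2+\|b\|+\|c\|)\mu^j$. It also gives (6), because monotonicity of $F_\mu$ yields $\|u-T_\mu u\|_Q\le\|F_\mu(u)\|_{Q^{-1}}$.

**Definition 3 (Runs and plateaus).** Let $S_\mu=2T_\mu-I$. A sequence $(z^k)$ is a *$\mu$-run* from $z^0$ if there are $\kappa_0,\kappa_1,\ldots\in[0,\mu]$ such that
$$
z^{k+1}\in\operatorname{conv}\{z^0,\ S_{\kappa_0}z^0,\dots,S_{\kappa_k}z^k\}\qquad\text{for all }k.
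$$
A *plateau of length $k_0$* begins at $z^0\notin Z^*$ if $\operatorname{dist}(z^k)\ge\frac12\operatorname{dist}(z^0)$ for all $k\le k_0$.

This convex hull contains $z^i$ and $T_{\kappa_i}z^i$ for all $i\le k$. Runs therefore allow averaging, Halpern steps, reflection and arbitrary restart rules. The iterates of BPDHG after stage $j$ form a $\mu^j$-run from $u^j$. The restarted PDHG methods of [7, 8] are $0$-runs.

We use two further known results.

* **Sensitivity** [15, Theorem 10.5]. For each matrix $H$ there is a constant $c_H$ with the following property. If a linear objective attains its optimum over both $\{Hw\le q\}$ and $\{Hw\le q'\}$, then each optimal point of the first problem lies within $c_H\|q-q'\|$ of an optimal point of the second.
* **Halpern iteration** [16, Theorem 2.1]. If $T$ is nonexpansive in a Hilbert space and $Tz^*=z^*$, then the iterates $z^{k+1}=\frac{k+1}{k+2}Tz^k+\frac1{k+2}z^0$ satisfy $\|z^k-Tz^k\|\le2\|z^0-z^*\|/(k+1)$.

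## 3 Lower Bounds for Barrier PDHG

We start with two consequences of (4). At a fixed point, the first is a classical identity of interior point theory. The second says that the operators for different $\mu$ are jointly monotone up to a small error, in the spirit of the enlargements of [17].

**Lemma 1.** *Let $\mu,\kappa\ge0$, $z^+=T_\mu z$ and $g=z-z^+$.*

*(a) For every feasible $\tilde z$,*
$$
\tilde x^\top s^++\tilde s^\top x^+=n\mu+\operatorname{gap}(\tilde z)+\langle g,z^+-\tilde z\rangle_Q .
$$

*(b) For every $\bar z$,*
$$
\|S_\mu z-S_\kappa\bar z\|_Q^2\le\|z-\bar z\|_Q^2+4n(\sqrt\mu-\sqrt\kappa)^2 .
$$
*In particular, $T_\mu$ is firmly nonexpansive in the $Q$-norm.*

*Proof.* (a) By (4) and feasibility,
$$
Qg=\big(-A^\top(y^+-\tilde y)-(s^+-\tilde s),\ A(x^+-\tilde x)\big).
$$
Hence $\langle g,z^+-\tilde z\rangle_Q=-(s^+-\tilde s)^\top(x^+-\tilde x)$. Expanding gives the claim.

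(b) Let $\bar z^+=T_\kappa\bar z$ and $\bar g=\bar z-\bar z^+$. We have $z=z^++g$ and $S_\mu z=z^+-g$, and likewise for $\bar z$. The difference of the two squared norms is therefore
$$
-4\langle g-\bar g,z^+-\bar z^+\rangle_Q=4(s^+-\bar s^+)^\top(x^+-\bar x^+)=4\sum_i\big(\mu+\kappa-x_i^+\bar s_i^+-\bar x_i^+s_i^+\big).
$$
The two subtracted terms are nonnegative and have product $\mu\kappa$, so their sum is at least $2\sqrt{\mu\kappa}$. ∎

### 3.1 The plateau without a barrier

We first identify $\Gamma_R$ as the benchmark. Part (a) below is a variant of the bounds in [8, 9, 18], stated in the form that we need.

**Proposition 1.** *There is a constant $\chi$, depending only on $(A,\tau,\sigma)$, such that the following hold.*

*(a) If $\operatorname{dist}(z^0)\le R$, the Halpern iteration for $T_0$ satisfies $\operatorname{dist}(T_0z^k)\le\frac12\operatorname{dist}(z^0)$ whenever $k+1\ge4(\Gamma_R+\chi)$.*

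*(b) Every $0$-run from a feasible $\tilde z\notin Z^*$ begins with a plateau of length $\lfloor\operatorname{dist}(\tilde z)^2/(16\operatorname{gap}(\tilde z))\rfloor$.*

*Proof.* (a) We claim that
$$
\operatorname{dist}(T_0z)\le(\Gamma_R+\chi)\|z-T_0z\|_Q\qquad\text{whenever }\operatorname{dist}(z)\le R. \tag{7}
$$
Let $z^+=T_0z$, $g=z-z^+$ and $Qg=(q_1,q_2)$. By (4), $z^+$ is a primal dual solution for the data $(b+q_2,c-q_1)$. The problems with data $(b,c-q_1)$ and $(b+q_2,c)$ are primal and dual feasible, hence solvable.

By the sensitivity theorem, there are a primal solution $x'$ of the first and a dual solution $y'$ of the second with $\|z'-z^+\|_Q\le\chi\|g\|_Q$, where $\chi$ depends only on $(A,\tau,\sigma)$. The point $z'$ is feasible for the original data. Let $z^*$ be its $Q$-projection on $Z^*$. Optimality gives $(c-q_1)^\top(x'-x^*)\le0$ and $(b+q_2)^\top(y'-y^*)\ge0$. Therefore
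$$
\operatorname{gap}(z')\le\langle g,z'-z^*\rangle_Q\le\|g\|_Q\operatorname{dist}(z').
$$
Both gap and distance grow linearly along the segment from $z^*$ to $z'$, so $\min\{\operatorname{dist}(z'),R\}\le\Gamma_R\|g\|_Q$. Since $\operatorname{dist}(z^+)\le R$, inequality (7) follows.

The Halpern iterates stay within distance $R$ of $Z^*$, and their residual is at most $2\operatorname{dist}(z^0)/(k+1)$. Together with (7), this proves (a).

(b) The left side in Lemma 1(a) is nonnegative. With $\mu=0$ we obtain, for all $z$,
$$
\|S_0z-\tilde z\|_Q^2=\|z-\tilde z\|_Q^2-4\langle g,z^+-\tilde z\rangle_Q\le\|z-\tilde z\|_Q^2+4\operatorname{gap}(\tilde z).
$$
By induction, $\|z^k-\tilde z\|_Q^2\le4k\operatorname{gap}(\tilde z)$, which gives (b). ∎

### 3.2 The plateau of BPDHG

Proposition 1(b) concerns one unfavorable starting point. Under the stopping rule (6), the mere existence of that point forces a plateau from every starting point.

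**Theorem 1.** *Let $\tilde z$ be feasible with $0<\operatorname{dist}(\tilde z)\le R$, and write $G=\operatorname{gap}(\tilde z)$ and $\omega=\omega(\tilde z)$. Run BPDHG from any point, with tolerance constant $C$ and with $\mu^0\ge G/\nu$. Let $j$ be the last index with $\mu^j\ge G/\nu$. Then every $\mu^j$-run $(z^k)$ from $u^j$ satisfies*
$$
\operatorname{dist}(z^k)\ge\tfrac12\operatorname{dist}(u^j)\ge\frac{\omega}{5\nu}
\qquad\text{for all }\ 1\le k\le\frac{\theta\,\omega^2}{144\,\nu^2G}.
$$
*If also $\operatorname{dist}(u^j)\le R$, then the active set is not identified at any of these iterates: there is an index $i\in N$ with $v_i(z^k)>0$ for all these $k$, or an index $i\in B$ with $v_i(z^k)<0$ for all these $k$.*

*Proof.* Write $u=u^j$, $\mu=\mu^j$ and $\ell=\omega/(2\nu)$. Since $\omega\le\sqrt nR$, we have $\ell\le R/2$, and hence $4C\ell\le\nu$. Fix $k$ in the stated range. The choice of $j$ gives $G\le\nu\mu<G/\theta$, so
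$$
\mu\le k\mu\le\frac{\ell^2}{36\nu}. \tag{8}
$$

We first show that $u$ is far from $Z^*$. Let
$$
\psi=\tau^{-1/2}\max\Big\{0,\ \max_{i\in N}v_i(u),\ \max_{i\in B}\big(-v_i(u)\big)\Big\}.
$$
On $Z^*$ we have $v_N\le0$ and $v_B\ge0$, so (3) gives $\psi\le\operatorname{dist}(u)$. Let $u^+=(x^+,y^+)=T_\mu u$ and $g=u-u^+$. The formula for the update gives
$$
x_i^+\le\sqrt\tau(\psi+\sqrt\mu)\quad(i\in N),\qquad \tau s_i^+\le\sqrt\tau(\psi+\sqrt\mu)\quad(i\in B).
$$
Since $x_i^+s_i^+=\mu$, it follows that
$$
\tilde x^\top s^++\tilde s^\top x^+\ge\sum_{i\in N}\frac{\mu\tilde x_i}{x_i^+}+\sum_{i\in B}\frac{\mu\tilde s_i}{s_i^+}\ge\frac{\mu\,\omega}{\psi+\sqrt\mu}. \tag{9}
$$
Suppose that $\operatorname{dist}(u)\le R$. Then (6) gives
$$
\langle g,u^+-\tilde z\rangle_Q\le\langle g,u-\tilde z\rangle_Q\le C\mu(2R+\Delta).
$$
By Lemma 1(a), the left side of (9) is at most $\nu\mu+G\le2\nu\mu$. With (8), this yields
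$$
\psi\ge\ell-\sqrt\mu\ge\tfrac56\ell. \tag{10}
$$
If instead $\operatorname{dist}(u)>R$, then $\operatorname{dist}(u)>2\ell$. In both cases $\operatorname{dist}(u)\ge5\ell/6$.

We next show that the run leaves $u$ slowly. Put $r_i=2\sqrt{in\mu}+2iC\mu$. If $\|z^i-u\|_Q\le r_i$ and $0\le\kappa_i\le\mu$, then Lemma 1(b) and (6) give
$$
\|S_{\kappa_i}z^i-u\|_Q\le\|S_{\kappa_i}z^i-S_\mu u\|_Q+2C\mu\le\sqrt{r_i^2+4n\mu}+2C\mu\le r_{i+1}.
$$
Balls are convex, so induction gives $\|z^k-u\|_Q\le r_k$. By (8) and $4C\ell\le\nu$,
$$
r_k\le\frac\ell3+\frac\ell{72}<\frac{5\ell}{12}\le\frac12\operatorname{dist}(u).
$$
This proves the first claim, since $5\ell/12\ge\omega/(5\nu)$. For the second claim, take the index that attains $\psi$. By (10) and (3), its coordinate of $v$ cannot change sign within distance $r_k$ of $u$. ∎

The proof uses nothing about $u^j$ except (6). The stages up to $j$ may therefore be solved by any method, even exactly.

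**Corollary 1.** *If $\Gamma_R\ge2R^2/(\nu\mu^0)$, then from every starting point BPDHG with tolerance constant $C$ has a plateau of length*
$$
\left\lfloor\frac{\theta\,\Gamma_R}{288\,\nu^2\beta^2}\right\rfloor .
$$

*Proof.* Choose $\tilde z$ in Definition 1 with $\operatorname{dist}(\tilde z)^2/G\ge\Gamma_R/2$. Then $G\le2R^2/\Gamma_R\le\nu\mu^0$ and $\omega\ge\operatorname{dist}(\tilde z)/\beta$. Apply Theorem 1. ∎

**Remark 1 (Weak sharpness).** Fix $A$, $R$ and the parameters of the algorithm, including $C$. Let $b$ and $c$ vary so that $\Delta$ stays bounded and $\Gamma_R\to\infty$. By Corollary 1 and Proposition 1, the plateau of BPDHG from its best starting point is at least a fixed fraction of the halving time of restarted Halpern PDHG from its worst starting point within distance $R$.

For instance, [4, Example 3] is $\min\{c^\top x:x_1+x_2=1,\ x\ge0\}$, where $\varepsilon=c_1-c_2>0$ decreases with an angle parameter. Taking $\tilde z=((1,0),c_2)$ gives a plateau of length $\lfloor\theta/(144\nu^2\tau\varepsilon)\rfloor$ for small $\varepsilon$, while $\Gamma_R=O(1/\varepsilon)$. The barrier thus leaves the order $1/\varepsilon$ unchanged.

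**Remark 2 (Scope).** Theorem 1 describes the iterates that follow stage $j$, so a run that is terminated earlier does not reach the plateau. The theorem does not cover the adaptive step sizes, primal weights, predictor step or relaxed stopping rule of the solver BPDLP in [4].

### 3.3 The error bound of the barrier subproblems

Let $X=\operatorname{diag}(x_\mu)$, and define
$$
P_\mu=\begin{bmatrix}\mu X^{-2}&-A^\top\\ A&0\end{bmatrix},\qquad \eta_\mu^*=\|Q^{1/2}P_\mu^{-1}Q^{1/2}\| .
$$
The matrix $P_\mu$ is the Jacobian of $F_\mu$ at $z_\mu$. By (4), $\eta^*_\mu$ is the upper limit of $\|T_\mu z-z_\mu\|_Q/\|z-T_\mu z\|_Q$ as $z\to z_\mu$. It is a lower bound for the constant $\eta_\mu$ constructed in [4, Corollary 2]. We compare it with the constant $\Gamma_R+\chi$ of the original problem in (7).

**Theorem 2.** *Let $\tilde z\notin Z^*$ be feasible and let $\mu=\operatorname{gap}(\tilde z)/n$. Then*
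$$
\eta^*_\mu\ge\frac{\operatorname{dist}(\tilde z)^2}{5n\operatorname{gap}(\tilde z)} .
$$
*In particular, $\eta_\mu^*\ge\Gamma_R/(10n)$ for some $\mu\le2R^2/(n\Gamma_R)$.*

*Proof.* Write $z_\mu=(x,y)$ and $s_i=\mu/x_i$. For a feasible $z'$, put $\pi_i(z')=x_i'/x_i+s_i'/s_i\ge0$. Lemma 1(a) at $z_\mu$ gives $\sum_i\pi_i(z')=n+\operatorname{gap}(z')/\mu$.

Take $z^*\in Z^*$, and let $\zeta=\tilde z-z^*$ and $\pi=\pi(\tilde z)-\pi(z^*)$. Then
$$
\|\pi\|^2\le(2n)^2+n^2=5n^2,\qquad P_\mu\zeta=(\mu X^{-1}\pi,\ 0).
$$
Let $w=(w_x,w_y)=P_\mu^{-\top}Q\zeta$. We have
$$
\|\zeta\|_Q^2=w^\top P_\mu\zeta=\mu\langle X^{-1}w_x,\pi\rangle,\qquad
\mu\|X^{-1}w_x\|^2=w^\top P_\mu^\top w=w^\top Q\zeta\le\eta_\mu^*\|\zeta\|_Q^2 .
$$
The Cauchy–Schwarz inequality gives $\|\zeta\|_Q^2\le5n^2\mu\,\eta_\mu^*$, which proves the first claim. For the second, choose $\tilde z$ as in Corollary 1. ∎

## 4 Matching LP Instances

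We now show that the losses $\nu^2\beta^2$ in Corollary 1 and $n$ in Theorem 2 reflect real gains of the barrier. The problems below have a long edge on which PDHG moves slowly. Their primal central path is a short segment, and BPDHG stays close to it.

### 4.1 A problem with a straight central path

**Example 1.** Let $p\ge3$ be an integer, $K\ge1$, $\gamma=\sqrt{3/(p+2)}$ and $0<\varepsilon\le\gamma$. In $\mathbb R^{p+1}$, put
$$
e_0=(1,0,\dots,0),\qquad \bar e=p^{-1/2}(0,1,\dots,1),\qquad a=e_0+p\bar e,\qquad d=e_0+\bar e .
$$
Note that $a_id_i=1$ for all $i$. Define $M\in\mathbb R^{(p+3)\times(p+1)}$ and $\bar b\in\mathbb R^{p+3}$ as follows.

| Number of rows | Row of $M$ | Entry of $\bar b$ |
|---|---|---|
| $1$ | $-e_0+2\bar e$ | $1$ |
| $p$ | $\frac{\gamma}{p}\big(2e_0+(p-2)\bar e\big)$ | $\gamma$ |
| $2$ | $\pm K(e_0-\bar e)$ | $Kp$ |

Consider the problem with $n=2p+4$ variables
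$$
\min\ \varepsilon a^\top x_N\quad\text{s.t.}\quad Mx_N+x_B=\bar b,\quad x=(x_N,x_B)\ge0 .
$$
We multiply the equations by $(I+MM^\top)^{-1/2}$, so that $AA^\top=I$. We take $\tau=\sigma=\frac12$ and $R=3Kp$. Then $\|z\|\le\|z\|_Q\le\sqrt3\|z\|$.

The problem is strictly feasible. Its feasible set is bounded because the middle rows of $M$ are positive, so the dual is strictly feasible as well. The unique solution $z^*$ is given by $x^*=(0,\bar b)$ and $y^*=0$. The data $A$, $b$ and the point $z^*$ do not depend on $\varepsilon$.

Let $\Pi=I-A^\top A$ be the orthogonal projector onto $\ker A$. For $0<t<1$, define
$$
h=(d,-Md),\qquad x(t)=x^*+th,\qquad \varphi_\mu(t)=\varepsilon-\frac\mu t+\frac\mu{1-t},\qquad \alpha=\frac{p+2}{12}.
$$
The function $\varphi_\mu$ is increasing and $\varphi_\mu(1/2)=\varepsilon$. Its root $t_\mu$ increases with $\mu$ and satisfies
$$
\frac1{2+\varepsilon/\mu}\le t_\mu\le\min\Big\{\frac12,\frac\mu\varepsilon\Big\}. \tag{11}
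$$

**Lemma 2.** *In Example 1, the following hold.*

*(a) We have $K\le\beta\le8K$, $\Gamma_R\ge2K^2p/\varepsilon$, and $\Gamma_r\le6Kr/\varepsilon$ for every $r>0$. Hence $\Gamma_R/(n^2\beta^2)=\Theta(1/(p\varepsilon))$, with absolute constants.*

*(b) We have $\Pi\nabla f_\mu(x(t))=2\alpha\varphi_\mu(t)h$ and $3\le\|(h,0)\|_Q\le3.5$. In particular, $x_\mu=x(t_\mu)$.*

*Proof.* (a) The Frobenius norm gives $1+\|M\|^2\le9+4K^2\le13K^2$. A feasible point satisfies
$$
\tilde x-x^*=(\tilde x_N,-M\tilde x_N),\qquad \tilde s-c=(M^\top\tilde s_B,\tilde s_B),\qquad \|\tilde y\|=\|\tilde s-c\|.
$$
Put $\Sigma=\|\tilde x_N\|_1+\|\tilde s_B\|_1$. Using (5), we get
$$
\operatorname{dist}(\tilde z)\le\sqrt{26}K\Sigma,\qquad \omega(\tilde z)\ge\Sigma/\sqrt2,\qquad \operatorname{gap}(\tilde z)=\varepsilon a^\top\tilde x_N+\bar b^\top\tilde s_B\ge\varepsilon\Sigma .
$$
The upper bounds follow. For the lower bounds, take the feasible point with $\tilde x_N=\frac p2e_0$ and $\tilde y=0$. The last two entries of $M\tilde x_N$ are $\pm Kp/2$, so
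$$
Kp\le\operatorname{dist}(\tilde z)\le R,\qquad \omega(\tilde z)=p/\sqrt2,\qquad \operatorname{gap}(\tilde z)=\varepsilon p/2 . \tag{12}
$$

(b) We have $Md=(1,\gamma,\dots,\gamma,0,0)$. With reciprocals taken coordinatewise,
$$
(I+M^\top M)d=3\bar e+\gamma^2\big(2e_0+(p-2)\bar e\big)=\frac a{2\alpha},\qquad
\frac1{x_N(t)}=\frac at,\qquad M^\top\frac1{x_B(t)}=\frac a{1-t}.
$$
Every $w\in\ker A$ has the form $(w_N,-Mw_N)$. Hence
$$
w^\top h=\frac{a^\top w_N}{2\alpha},\qquad w^\top\nabla f_\mu(x(t))=\varphi_\mu(t)\,a^\top w_N .
$$
Since $h\in\ker A$, this proves the identity. Taking $w=h$ gives $\|(h,0)\|_Q^2=2\|h\|^2=12(p+1)/(p+2)$. ∎

**Proposition 2.** *In Example 1, if $\varepsilon$ is small enough in terms of $p$ and $K$, then $\eta_\mu^*\le40\,\Gamma_R/n$ for all $0<\mu\le1$.*

*Proof.* The upper left block of $P_\mu^{-1}$ has norm
$$
\max_{0\ne w\in\ker A}\frac{\|w\|^2}{\mu\|X^{-1}w\|^2}\le\frac{13K^2t_\mu^2}{\mu}\le\frac{13K^2}{2\varepsilon},
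$$
by (11) and because $(x_\mu)_i\le t_\mu$ for $i\in N$. Up to sign and transposition, the other blocks are $(AX^2A^\top)^{-1}AX^2$ and $\mu(AX^2A^\top)^{-1}$. They are bounded in terms of $p$ and $K$, since $x_\mu$ is bounded, $(x_\mu)_B\ge\gamma/2$ and $A_B$ is invertible. As $\|Q\|=3$, we get $\eta_\mu^*\le20K^2/\varepsilon\le10\Gamma_R/p$ for small $\varepsilon$. Finally, $n\le4p$. ∎

### 4.2 How much can the barrier gain?

**Theorem 3.** *For each $p\ge3$ and $K\ge1$ there are $\mu^0>0$ and $0<\delta^0\le\mu^0/K$ such that the following hold in Example 1 for all sufficiently small $\varepsilon$.*

*(a) From some point within distance $R$ of $z^*$, every $0$-run begins with a plateau of length $\lfloor\Gamma_R/144\rfloor$.*

*(b) Run BPDHG with $\theta=1/2$, and stop stage $j$ at the first $k$ with $\|z^k-z^{k+1}\|_Q\le\delta^j$, where $\delta^j=\mu^j/K$ for $j\ge1$. From every point within distance $R$ of $z^*$, it reaches distance at most $1/(Kp)$ after a total of*
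$$
O\Big(\frac{\log^2(Kp)}{p\,\varepsilon}\Big)=O\Big(\frac{\Gamma_R\log^2(n\beta)}{n^2\beta^2}\Big)
$$
*iterations. The implied constants are absolute.*

*(c) From that point, restarted Halpern PDHG reaches distance $\iota\in(0,1)$ within $48/(p\varepsilon)+(4\chi+1)\lceil\log_2(1/\iota)\rceil$ further iterations.*

*Proof.* Part (a) follows from Proposition 1(b), (12) and $\Gamma_R\le18K^2p/\varepsilon$. For (c), apply Proposition 1(a) with the radii $r=2^{-i}/(Kp)$, $i=0,1,\dots$, and sum the epoch lengths $\lceil4(6Kr/\varepsilon+\chi)\rceil$.

We prove (b). The letter $L$ denotes constants that depend only on $p$ and $K$, and may change from line to line. They do not depend on $\mu^0\le1$, which we shall take small in terms of $p$ and $K$. We choose $\delta^0$ after $\mu^0$, and $\varepsilon\le\mu^0$ last.

Let $J\ge1$ be the first index with $\mu^J\le\varepsilon/(8Kp)$. Every $\mu=\mu^j$ with $j\le J$ exceeds $\varepsilon/(16Kp)$. By (11), $t_\mu\ge t_{\min}:=1/(2+16Kp)$. Fix a compact convex neighborhood $U\subset\mathbb R^n_{++}$ of the segment $\{x(t):t_{\min}\le t\le1/2\}$. For these $\mu$,
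$$
\|\nabla f_\mu(x)\|\le L\mu,\qquad\|\nabla f_\mu(x)-\nabla f_\mu(x')\|\le L\mu\|x-x'\|\qquad(x,x'\in U). \tag{13}
$$
Put $y_\mu(t)=A\nabla f_\mu(x(t))$ and $\bar z_\mu(t)=(x(t),y_\mu(t))$. By Lemma 2(b),
$$
F_\mu(\bar z_\mu(t))=\big(2\alpha\varphi_\mu(t)h,\,0\big)=Q\big(\alpha\varphi_\mu(t)h,\,0\big),\qquad z_\mu=\bar z_\mu(t_\mu). \tag{14}
$$

*Step 1: the first stage.* For $\varepsilon\in[0,\mu^0]$, the map $T_{\mu^0}$ has the single fixed point $z_{\mu^0}$, which depends continuously on $\varepsilon$. By nonexpansiveness, all iterates of stage $0$ lie in a compact set independent of $\varepsilon$.

The residual $\|z-T_{\mu^0}z\|_Q$ is continuous in $(z,\varepsilon)$. On that compact set it therefore has a positive lower bound, uniform in $\varepsilon$, over the points with $\|z-z_{\mu^0}\|_Q\ge\mu^0$. Take $\delta^0$ below this bound and below $\mu^0/K$. Then $\|u^0-z_{\mu^0}\|_Q\le\mu^0$.

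Firm nonexpansiveness gives $\sum_k\|z^k-z^{k+1}\|_Q^2\le\|z^0-z_{\mu^0}\|_Q^2$. So the length of stage $0$ is bounded independently of $\varepsilon$.

*Step 2: tracking the segment.* Consider a stage $1\le j\le J$, with $\mu=\mu^j$ and iterates $z^k$. Define numbers $t_k$ by
$$
t_k=t_{k+1}+\alpha\varphi_\mu(t_{k+1}). \tag{15}
$$
Here $t_0$ is the last value from the previous stage, and $t_0=t_{\mu^0}$ in stage $1$. By monotonicity of $\varphi_\mu$ and of $t_\mu$, the $t_k$ are nonincreasing and stay in $[t_\mu,1/2]$.

By (4), (14) and (15), $T_\mu$ maps $(x(t_k),y_\mu(t_{k+1}))$ to $\bar z_\mu(t_{k+1})$. Nonexpansiveness and (13) give
$$
\|z^{k+1}-\bar z_\mu(t_{k+1})\|_Q\le\|z^k-\bar z_\mu(t_k)\|_Q+L\mu(t_k-t_{k+1}).
$$
So this error grows by at most $L\mu^j$ during stage $j$. Replacing $\mu^{j-1}$ by $\mu^j$ moves $\bar z_\mu(t)$ by at most $L\mu^j$. Summing over the stages, we obtain
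$$
\|z^k-\bar z_\mu(t_k)\|_Q\le L\mu^0 \tag{16}
$$
throughout stages $1,\dots,J$. For small $\mu^0$, all these iterates have $x^k\in U$.

*Step 3: the residual.* Let $g^k=z^k-z^{k+1}$ and $V=\ker A\times\{0\}$. The $Q$-orthogonal complement of $V$ is $V^\perp=\operatorname{range}(A^\top)\times\mathbb R^m$. Split $g^k=g_V^k+g_\perp^k$ accordingly.

Applying $\Pi$ to the first block of (4) gives $g_V^k=(\frac12\Pi\nabla f_\mu(x^{k+1}),0)$. By (13), (16) and Lemma 2(b), for small $\mu^0$,
$$
\|g_V^k\|_Q\le L\mu,\qquad\big\|g_V^k-\alpha\varphi_\mu(t_{k+1})(h,0)\big\|_Q\le L\mu\mu^0\le\frac\mu{4K}. \tag{17}
$$

For the other component, let
$$
\Lambda=\begin{bmatrix}0&-A^\top\\ A&0\end{bmatrix},\qquad W=(Q+\Lambda)^{-1}Q .
$$
If $w'=Ww$, then $Q(w-w')=\Lambda w'$. Since $\Lambda$ is skew symmetric with kernel $V$, we have $w-w'\in V^\perp$ and $\|w\|_Q^2=\|w'\|_Q^2+\|w-w'\|_Q^2$. Thus $W$ fixes $V$ pointwise and maps $V^\perp$ into itself. It preserves the norm of $w$ only if $w\in V$, so its norm on $V^\perp$ is some $\rho<1$.

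Subtract two consecutive instances of (4), and use (13) together with $\|g^{k+1}\|_Q\le\|g^k\|_Q$. This gives $\|g^{k+1}-Wg^k\|_Q\le L\mu\|g^k\|_Q$. Hence
$$
\|g_\perp^{k+1}\|_Q\le(\rho+L\mu)\|g_\perp^k\|_Q+L\mu^2 .
$$
By (16), $\|g^0\|_Q\le L$. For small $\mu^0$ we conclude that $\|g_\perp^k\|_Q\le L\big(\frac{1+\rho}2\big)^k+L\mu^2$, and that this is at most $\mu/(4K)$ once $k\ge L\log(1/\varepsilon)$.

Combining this with (17) and $\|(h,0)\|_Q\le3.5$, we see that the stage stops no later than the first $k\ge L\log(1/\varepsilon)$ with
$$
\varphi_\mu(t_{k+1})\le\frac{\mu}{7\alpha K}. \tag{18}
$$

*Step 4: counting iterations.* We always have $\varphi_\mu(t_k)\le\varphi_\mu(1/2)=\varepsilon$. So (18) holds for all $k$ if $\mu\ge7\alpha K\varepsilon$. The remaining stages have $\varepsilon/(16Kp)<\mu<7\alpha K\varepsilon$, and there are $O(\log(Kp))$ of them.

Consider one such stage. By (15), at most $1/(\alpha\varepsilon)$ indices have $\varphi_\mu(t_{k+1})\ge\varepsilon/2$. Moreover, for $t\le1/2$,
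$$
\varphi_\mu(t)\le\frac\varepsilon2\quad\Longrightarrow\quad\frac\mu t\ge\frac\varepsilon2\quad\Longrightarrow\quad\varphi_\mu'(t)\ge\frac\mu{t^2}\ge\varepsilon . \tag{19}
$$
Once $\varphi_\mu(t_k)\le\varepsilon/2$, (15) therefore gives $\varphi_\mu(t_{k+1})\le\varphi_\mu(t_k)/(1+\alpha\varepsilon)$. A reduction by the factor $56\alpha K^2p$ suffices for (18). Since $\alpha\varepsilon\le1$ for small $\varepsilon$, this takes $O(\log(Kp)/(\alpha\varepsilon))$ steps.

As $J\le L\log(1/\varepsilon)$, stages $1,\dots,J$ use
$$
O\Big(\frac{\log^2(Kp)}{p\varepsilon}\Big)+L\log^2(1/\varepsilon)
$$
iterations in total. For small $\varepsilon$, the first term absorbs the second term and the cost of stage $0$.

*Step 5: the final point.* When stage $J$ stops, $\|g_V^k\|_Q\le\mu/K\le\mu$. By (17), $3\alpha\varphi_\mu(t_{k+1})\le5\mu/4$. Since $\alpha\ge5/12$, we get $\varphi_\mu(t_{k+1})\le\mu\le\varepsilon/2$. Then (19) gives $t_{k+1}\le2\mu/\varepsilon\le1/(4Kp)$. By (13) and (16),
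$$
\operatorname{dist}(u^J)\le\frac{3.5}{4Kp}+L\mu^0\le\frac1{Kp}
$$
for small $\mu^0$. ∎

**Remark 3 (Optimality of the exponents).** The method in Theorem 3 has $C=1/K$ and $\Delta=0$, so $\nu=8p+4\le4n$. For the point in (12) we have $G/\nu\ge\varepsilon/20>\mu^J$. Theorem 1 therefore applies to this method, including its final phase without a barrier. It gives a plateau of length $\Omega(1/(p\varepsilon))$ at distance more than $1/100$ from $z^*$.

For each fixed $\iota\le1/100$ and small $\varepsilon$, the number of iterations after which the method stays within $\iota$ of $z^*$ thus lies between
$$
\Omega\Big(\frac{\Gamma_R}{n^2\beta^2}\Big)\qquad\text{and}\qquad O\Big(\frac{\Gamma_R\log^2(n\beta)}{n^2\beta^2}\Big).
$$
Since $p$ and $K$ are independent parameters, neither exponent can be lowered in an iteration bound for this class of methods. We do not claim that the dependence on $\theta$ or $C$ is optimal.

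## 5 Conclusions

We have compared BPDHG with restarted PDHG on strictly feasible problems, at equal and fixed step sizes. With tolerances of at most $C\mu$ and a large enough initial barrier parameter, the stopping rule brings BPDHG to a plateau from every starting point. When $\Gamma_R$ is large, this plateau is shorter than the worst halving time of restarted Halpern PDHG by a factor of at most $O(\nu^2\beta^2/\theta)$. For $\theta=1/2$ and $\nu=O(n)$, that factor is attained up to a squared logarithm. The barrier can therefore improve the dependence on the dimension and on the constraint matrix, but the linear dependence on $\Gamma_R$ remains. Whether a comparable bound holds with adaptive primal weights is left open.
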